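# Fast Modular Fourier Transforms on Groups of Lie Type over Large Fields, in the Defining Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a prime $p$ and $\varepsilon>0$. Let $G$ be a simply connected finite group of Lie type in characteristic $p$, twisted or untwisted, with an irreducible root system of any rank and field parameter $q\ge q_0(p,\varepsilon)$. We construct a matrix-valued Fourier transform for functions from $G$ to any commutative ring of characteristic $p$. The transform and its inverse have arithmetic circuits of size $|G|^{1+\varepsilon}$, and the inverse takes a product of transforms to the convolution. Convolution therefore has circuits of size $|G|^{\omega/2+\varepsilon}$ over $\mathbb F_p$, where $\omega$ is the exponent of matrix multiplication in characteristic $p$. The exponent $\omega/2$ is optimal as the rank grows. We prove the same upper bound for convolution on the simple quotient of $G$ and, for each fixed root system, on its Sylow $p$-subgroup. All circuits use precomputed constants.

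**Index Terms.** Modular Fourier transform, group ring, convolution, groups of Lie type, quantum groups.

## I. Introduction

A Fourier transform on a finite group $G$ replaces one convolution by a list of matrix products. Over $\mathbb C$, Umans [1] computes it in $|G|^{\omega/2+o(1)}$ operations for every $G$. Quasi-linear transforms have recently been given for solvable groups and for $SL_2(\mathbb F_q)$ [2].

When the characteristic of the coefficients divides $|G|$, the group algebra is no longer a product of matrix algebras, and Fourier inversion fails. Hong, Viterbo and Belfiore [3] addressed this for $G=\mathbb F_2^n$ in characteristic two. They represent group elements by Kronecker products of $2\times2$ matrices and invert by reading a corner entry. Convolution on that group is equivalent to subset convolution, which takes $O(n^22^n)$ operations [4]. Zhao has lowered this to $O(n^{1+\varepsilon}2^n)$, as reported in [5].

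For non-Abelian groups, a natural approach is to deform the group algebra into a semisimple one, as Donald and Flanigan proposed [6]. Gerstenhaber and Schaps did so for symmetric groups, using Hecke algebras and quantum groups [7]. A fast algorithm needs more than a deformation: the change of basis must be cheap, and so must the removal of the deformation parameter.

We treat the groups of Lie type in their defining characteristic, such as $SL_n(2^k)$, $E_8(2^k)$ and the Suzuki groups with binary coefficients. Once the field is large enough, independently of the rank, we obtain a transform and an inverse of almost linear complexity. Convolution then has exponent $\omega/2$, as over $\mathbb C$. We know of no earlier result of either kind for these groups in the defining characteristic.

The construction keeps the two features of [3], a Kronecker product and a substitute for the trace. We embed the group algebra in a Kronecker power of a small algebra, with one factor for each block of $p$-adic digits of $q$. We then deform this small algebra using a quantum group. Inversion rests on a short formula for the Dirac function, obtained from an apartment in the building of $G$.

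Several ingredients are known. Products of Frobenius twists come from Steinberg [8]. The small algebras are Donkin's [9], and their deformations are taken from [10], [11]. Removing a deformation parameter from a Kronecker power goes back to Bini [12], and reductions to Kronecker powers are studied for other tensors in [13].

Our bounds concern arithmetic circuits in characteristic $p$. For inputs in $\mathbb F_p$ itself, one can also lift to the integers and use an ordinary transform. That gives a Boolean algorithm, but no arithmetic circuit over $\mathbb F_p$ and no bound on tensor rank.

Section II fixes notation. Sections III and IV define the transform and its inverse, and Section V proves the convolution theorem. Section VI contains the complexity bounds, including the main result, Theorem 3.

## II. Background

### A. Groups of Lie type

For the standard facts below see [14], [15]. Let $\mathbf G$ be a simply connected simple algebraic group over $\overline{\mathbb F}_p$, split over $\mathbb F_p$. Let $\mathbf B=\mathbf T\mathbf U$ be a Borel subgroup, $\mathbf U^-$ the opposite unipotent subgroup, and $W$ the Weyl group. Write $r$ for the rank, $N$ for the number of positive roots, and $h$ for the Coxeter number. Then
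$$d:=\dim\mathbf G=r+2N=r(h+1),\qquad r<h,\qquad |W|\le h^r\le4^N .$$
Positive roots have height less than $h$, and at most $r$ of them have any given height.

The *big cell* $\Omega=\mathbf U^-\mathbf T\mathbf U$ has coordinates $y_\alpha$ on $\mathbf U^-$, $z_1,\dots,z_r$ on $\mathbf T$, and $x_\alpha$ on $\mathbf U$. Root subgroups are multiplied in order of increasing height, and the $z_i$ are the fundamental characters. Each $z_i$ extends to a regular function $\Delta_i$ on $\mathbf G$, a matrix coefficient of the $i$-th fundamental module. The cell $\Omega$ is the set where all the $\Delta_i$ are nonzero.

Let $F$ be a standard Steinberg endomorphism. Write $G,B,T,U$ for the groups of $F$-fixed points, and define $q$ by $|U|=q^N$. Then
$$2^{-r}q^d\le|G|\le2^rq^d,\qquad |T|\le(q+1)^r,$$
and $G\subset\mathbf G(\mathbb F)$ for a field $\mathbb F$ with at most $q^3$ elements. There are a permutation $i\mapsto i'$ and powers $q_i$ of $p$, with $q/p\le q_i\le pq$, such that
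$$T=\{z:\ z_{i'}=z_i^{q_i}\ \text{ for all } i\}.\tag{1}$$
We assume $q>p$, so that every $q_i\ge2$. Except for the Suzuki and Ree groups, which have $r\le4$, the map $F$ preserves heights and is the Frobenius map of an $\mathbb F_q$-structure.

### B. Generalized Schur algebras

Let $s\ge p$ be a power of $p$, to be chosen later. For a dominant weight $\lambda$ put $\|\lambda\|=\sum_{\alpha>0}\langle\lambda,\alpha^\vee\rangle$. With $\rho$ the sum of the fundamental weights, set
$$H=\|\rho\|=\sum_{\alpha>0}\operatorname{ht}\alpha,\qquad D=5sH,\qquad \pi=\{\lambda\text{ dominant}:\|\lambda\|\le D\}.$$
The set $\pi$ is finite and closed downwards in the dominance order. Let $n_\lambda$ be the dimension of the Weyl module of highest weight $\lambda$.

Let $\mathcal C\subset\mathbb F_p[\mathbf G]$ be spanned by the matrix coefficients of all rational modules whose dominant weights lie in $\pi$. By [9], $\mathcal C$ is a subcoalgebra of dimension
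$$\sigma=\sum_{\lambda\in\pi}n_\lambda^2 .$$
Its dual $S=\mathcal C^*$ is the *generalized Schur algebra*. Subscripts denote extension of scalars. The space $\mathcal C_{\mathbb F}$ is stable under left and right translation by $\mathbf G(\mathbb F)$. Evaluation at $g$ is an element $e(g)\in S_{\mathbb F}$, and $e(gg')=e(g)e(g')$.

For an exponent vector $b=(b_\alpha)$ put $\operatorname{ht}b=\sum b_\alpha\operatorname{ht}\alpha$. Let $\mathcal M(Y)$ be the set of monomials $y^az^\mu x^b$ with $a,b\ge0$ and $\mu\in\mathbb Z^r$ for which $\operatorname{ht}a$, $\operatorname{ht}b$ and all $|\mu_i|$ are at most $YH$.

**Lemma 1.** There is an absolute constant $C$ such that the following hold for $Y\ge1$.

1. For any set $J$ of positive roots, at most $C^NY^{|J|}$ vectors $b\in\mathbb N^J$ have $\operatorname{ht}b\le YH$.
2. $|\mathcal M(Y)|\le C^dY^d$, $\ |\pi|\le C^ds^r$, and $n_\lambda\le C^ds^N$ for $\lambda\in\pi$.
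3. On $\Omega$, each element of $\mathcal C$ is a linear combination of monomials in $\mathcal M(5s)$.

*Proof:* See Appendix A. □

### C. The complexity model

A circuit consists of additions and multiplications, with precomputed constants. Its size is its number of gates. We write $L(G)$ for the least size of a circuit over $\mathbb F_p$ that computes the bilinear forms
$$(f_1*f_2)(g)=\sum_{g_1g_2=g}f_1(g_1)f_2(g_2).$$
All our identities are multilinear over $\mathbb F_p$. We state them for $\mathbb F_p$-valued functions, and they extend to every commutative ring of characteristic $p$.

We use three algorithmic facts.

- *Yates's algorithm.* A Kronecker product of $m$ matrices, each with at most $n$ rows and columns, can be applied in $O(mn^{m+1})$ operations, one factor at a time.
- *Transposition* [16, Ch. 13]. If a linear map with $M$ outputs has a linear circuit of size $L$, its transpose has one of size $O(L+M)$.
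- *Multipoint evaluation* [17, Sec. 6]. Fix $p$ and the number $k$ of variables. Over a finite field of characteristic $p$, a polynomial of degree less than $n$ in each variable can be evaluated at $M$ given points in $(n^k+M)^{1+o(1)}$ field operations, as $n\to\infty$. For fixed points, the algorithm is a linear circuit in the coefficients.

## III. The Modular Fourier Transform

### A. Kronecker representations

Let $m$ be the least integer with $s^m\ge pq$. Let $\mathrm{Fr}$ be the $s$-th power Frobenius endomorphism of $\mathbf G$.

**Definition 1.** For $g\in G$ and $f:G\to\mathbb F_p$, put
$$E_g=e(g)\otimes e(\mathrm{Fr}\,g)\otimes\cdots\otimes e(\mathrm{Fr}^{m-1}g)\in S_{\mathbb F}^{\otimes m},\qquad E(f)=\sum_{g\in G}f(g)E_g .\quad\square$$

Since $E_{gg'}=E_gE_{g'}$, we have
$$E(f_1*f_2)=E(f_1)E(f_2).\tag{2}$$
Over $\mathbb F$, the transpose of $E$ is the evaluation map $\mathrm{ev}:\mathcal C_{\mathbb F}^{\otimes m}\to\mathbb F^G$ given by
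$$\mathrm{ev}(\phi_0\otimes\cdots\otimes\phi_{m-1})(g)=\prod_{j=0}^{m-1}\phi_j(\mathrm{Fr}^jg).$$

*Example 1.* Take $\mathbf G=SL_2$ and $s=2$. In the natural module of each factor, an element $x\in U\cong\mathbb F_q$ acts as
$$\bigotimes_j\begin{pmatrix}1&x^{2^j}\\0&1\end{pmatrix}.$$
The matrices of [3] have this form, with the bits of $x$ in place of its conjugates. Conjugation also respects multiplication in $\mathbb F_q$, which lets the representation extend to all of $G$. □

### B. The transform

Let $O=\mathbb F_p[[t]]$.

**Lemma 2.** There is an $O$-algebra $\widetilde S$, free of rank $\sigma$, with $\widetilde S/t\widetilde S\cong S$. It admits an algebra homomorphism
$$\Theta:\widetilde S\to\prod_{\lambda\in\pi}M_{n_\lambda}(O)$$
and an $O$-linear map $\Theta'$ in the opposite direction such that
$$\Theta'\Theta=t^\kappa\,\mathrm{id},\qquad \kappa\le c\,\sigma D^2,$$
where $c$ is an absolute constant.

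*Proof:* See Appendix B. □

Fix an $O$-basis of $\widetilde S$. It determines a linear section $\iota:S\to\widetilde S$. Put
$$\Lambda=\mathbb F[t]/(t^{\kappa m+1}),\qquad \mathcal B=\prod_{(\lambda_0,\dots,\lambda_{m-1})\in\pi^m}M_{n_{\lambda_0}\cdots n_{\lambda_{m-1}}}(\Lambda).$$

**Definition 2 (Modular Fourier transform).** The transform of $f$ is
$$\hat f=(\Theta\iota)^{\otimes m}E(f)\in\mathcal B .$$
Its matrix components are the *Fourier coefficients* of $f$. □

## IV. The Inverse Modular Fourier Transform

We need a functional on $S_{\mathbb F}^{\otimes m}$ that equals $1$ at $E_1$ and $0$ at every other $E_g$. For a fast inverse, it should be a short sum of Kronecker products.

The group $G$ has a $BN$-pair with Weyl group $W^F$. Let $\ell$ be its length function and $w_0$ its longest element. Choose representatives $\dot w\in G$ for the elements $w\in W^F$, and define
$$\chi=\prod_{i=1}^r\Delta_i^{q_i-1},\qquad \beta(g)=\chi(g)\sum_{w\in W^F}(-1)^{\ell(w)}\chi(\dot w^{-1}g).$$

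**Lemma 3.** The indicator function of $1\in G$ is
$$\delta(g)=\beta(g)\,\beta(\dot w_0^{-1}g\dot w_0)\prod_{I}\Big(1-\prod_{i\in I}(\Delta_i(g)-1)^{q_i-1}\Big),\tag{3}$$
where $I$ runs over the orbits of $i\mapsto i'$.

*Proof:* The function $\chi$ vanishes outside $\Omega$. On $\Omega^F=G\cap\Omega$, equation (1) gives $\chi=\prod_i z_{i'}/z_i=1$. Thus $\chi$ is the indicator of $\Omega^F=\dot w_0B\dot w_0B$.

Let $\psi$ be the function on $G/B$ that equals $(-1)^{\ell(w)}$ at $\dot wB$ and vanishes elsewhere. Let $A_w$ be the Hecke operator that sums a function over the cosets in relative position $w$.

Let $\tau$ be a simple reflection. A left coset of the subgroup $B\cup B\dot\tau B$ contains either none of the cosets $\dot wB$, or exactly two, with opposite signs. Hence $(1+A_\tau)\psi=0$. Multiplying along a reduced word gives
$$A_{w_0}\psi=(-1)^{\ell(w_0)}\psi.$$
The cosets $\dot wB$ and $gB$ are in relative position $w_0$ exactly when $\chi((\dot w\dot w_0)^{-1}g)=1$. Replacing $w$ by $ww_0$, the last identity becomes
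$$\sum_w(-1)^{\ell(w)}\chi(\dot w^{-1}g)=\psi(gB).$$
Among the cosets $\dot wB$, only $B$ lies in $\Omega^F$. So $\beta$ is the indicator of $B$, and the product of the first two factors in (3) is the indicator of $B\cap\dot w_0B\dot w_0^{-1}=T$.

On $T$ we have $(z_i-1)^{q_i}=z_{i'}-1$. Within an orbit $I$, either all $z_i$ equal $1$ or none does. The inner product in (3) is $0$ in the first case and telescopes to $1$ in the second. The remaining factor is therefore the indicator of $1$ in $T$. □

*Example 2.* For $SL_2(q)$ we have $\Delta_1=g_{11}$, and (3) reads
$$\delta=g_{11}^{q-1}\big(g_{11}^{q-1}-g_{21}^{q-1}\big)\,g_{22}^{q-1}\big(g_{22}^{q-1}-g_{12}^{q-1}\big)\big(1-(g_{11}-1)^{q-1}\big).\quad\square$$

**Lemma 4.** There is $\Phi\in\mathcal C_{\mathbb F}^{\otimes m}$ with $\mathrm{ev}(\Phi)=\delta$ that is a sum of at most $4^d$ pure tensors.

*Proof:* Expand the two sums over $W^F$ and the product over $I$ in (3). This gives at most $|W|^22^r\le4^d$ terms of the form
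$$\pm\prod_{i=1}^r\prod_{k=1}^5\psi_{ik}^{\,q_i-1},$$
where each $\psi_{ik}$ is a two-sided translate of $\Delta_i$, or $\Delta_i-1$, or $1$.

Since $q_i\le s^m$, we can write $q_i-1=\sum_{j<m}a_{ij}s^j$ with $0\le a_{ij}<s$. The term then equals $\pm\prod_j\phi_j^{s^j}$, where $\phi_j=\prod_{i,k}\psi_{ik}^{a_{ij}}$.

The function $\phi_j$ is a sum of matrix coefficients of tensor products in which each fundamental module occurs at most $5s$ times. Their dominant weights satisfy $\|\lambda\|\le5sH$, so $\phi_j\in\mathcal C_{\mathbb F}$. Finally, $\phi_j(g)^{s^j}=\phi_j'(\mathrm{Fr}^jg)$, where $\phi_j'$ is obtained by raising the coordinates of $\phi_j$ in a basis of $\mathcal C$ to the power $s^j$. The term is thus $\mathrm{ev}(\pm\phi_0'\otimes\cdots\otimes\phi_{m-1}')$. □

For $a\in S_{\mathbb F}^{\otimes m}$, let $\Phi\cdot a\in\mathcal C_{\mathbb F}^{\otimes m}$ be the functional $\xi\mapsto\Phi(a\xi)$.

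**Definition 3 (Inverse transform).** Given $X\in\mathcal B$, expand $\Theta'^{\otimes m}X$ in the fixed basis, and let $a\in S_{\mathbb F}^{\otimes m}$ be its coefficient of $t^{\kappa m}$. Put
$$\mathcal I(X)(g)=\mathrm{pr}\big(\mathrm{ev}(\Phi\cdot a)(g^{-1})\big),$$
where $\mathrm{pr}:\mathbb F\to\mathbb F_p$ is a fixed $\mathbb F_p$-linear map with $\mathrm{pr}(1)=1$. □

**Theorem 1 (Inversion).** Suppose that $\tilde a\in\widetilde S_\Lambda^{\otimes m}$ reduces to $E(f)$ modulo $t$. Then $\mathcal I(\Theta^{\otimes m}\tilde a)=f$. In particular, $\mathcal I(\hat f)=f$.

*Proof:* We have $\Theta'^{\otimes m}\Theta^{\otimes m}\tilde a=t^{\kappa m}\tilde a$, so $a=E(f)$ in Definition 3. By Lemma 4,
$$\mathrm{ev}(\Phi\cdot a)(g^{-1})=\Phi\big(E(f)E_{g^{-1}}\big)=\sum_{g'}f(g')\,\delta(g'g^{-1})=f(g).\quad\square$$

## V. Transform Properties

**Theorem 2 (Convolution theorem).** For all $k\ge1$ and all functions $f_1,\dots,f_k$,
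$$f_1*\cdots*f_k=\mathcal I(\hat f_1\cdots\hat f_k).$$

*Proof:* Since $\Theta$ is multiplicative, $\hat f_1\cdots\hat f_k=\Theta^{\otimes m}\tilde a$ with $\tilde a=\prod_i\iota^{\otimes m}E(f_i)$. By (2), $\tilde a$ reduces to $E(f_1*\cdots*f_k)$. Now apply Theorem 1. □

*Remark 1.* We do not claim that $\hat f_1\hat f_2$ is itself the transform of $f_1*f_2$. That stronger property would force much larger matrices. For $SL_2(q)$ with $q$ even, the projective cover of the trivial module has dimension $q^2-q$ [18], and it is a summand of every faithful module. An injective algebra homomorphism therefore needs a block $M_n(\Lambda)$ with $n\dim_{\mathbb F_p}\Lambda\ge q^2-q$. By Theorem 3 below, our blocks have $n\dim_{\mathbb F_p}\Lambda\le q^{1+o(1)}$. □

## VI. Implementation and Complexity

We measure overheads by
$$\Gamma=2^{dm}s^d.$$
In this section, constants in $O(1)$ depend at most on $p$. The quantities $C^{dm}$, $\sigma$, $D$, $\kappa$, $\log q$ and $\dim_{\mathbb F_p}\Lambda$ are all at most $\Gamma^{O(1)}$. In particular, an operation in $\mathbb F$ or $\Lambda$ costs $\Gamma^{O(1)}$ operations in $\mathbb F_p$.

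Since $s^m<psq$, Yates's algorithm applies a Kronecker product of $m$ matrices of size at most $(5Cs)^d$ at cost
$$\Gamma^{O(1)}q^d.\tag{4}$$

### A. Complexity of evaluation

**Lemma 5.** Let $\eta>0$, and let $q$ be large enough in terms of $p$, $s$ and $\eta$. Then $\mathrm{ev}$ and $E$ have linear circuits of size $\Gamma^{O(1)}q^{(1+\eta)d}$.

*Proof:* By transposition it suffices to treat $\mathrm{ev}$.

The sets $\dot w\Omega^F$, $w\in W^F$, cover $G$. Left translation by $\dot w$ acts on $\mathcal C_{\mathbb F}^{\otimes m}$ as a Kronecker product, whose $j$-th factor is translation by $\mathrm{Fr}^j\dot w$. By (4) and $|W|\le4^N$, it is enough to evaluate on $\Omega^F$.

Expand each tensor factor in the monomials of $\mathcal M(5s)$, using Lemma 1. This is another Kronecker product. The map $\mathrm{Fr}^j$ multiplies exponents by $s^j$, and $5s\sum_{j<m}s^j\le10s^m$. Collecting equal monomials therefore gives a Laurent polynomial supported on $\mathcal M(Y)$, where
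$$q\le Y=10s^m\le10psq.$$
The cost so far is within (4). It remains to evaluate this polynomial on $\Omega^F=(\mathbf U^-)^F\,T\,U$.

*Case 1: $r\le\max(4,1/\eta)$.* There are finitely many such root systems. Multiplying by a fixed monomial in $z$ gives a polynomial in $d$ variables, of degree at most $2YH$ in each. Multipoint evaluation costs $q^{d+o(1)}$.

*Case 2: $r>\max(4,1/\eta)$.* Now $F$ preserves heights. The coordinates $x_\alpha$ of height at most $j$ are coordinates on a quotient of $\mathbf U$, which is a connected unipotent group over $\mathbb F_q$. If there are $n$ such coordinates, they take at most $q^n$ joint values on $U$. The same holds for the $y_\alpha$.

First substitute every $z\in T$, at cost $O(|T|\,|\mathcal M(Y)|)$. Then substitute the $x_\alpha$, one height at a time in increasing order, and then likewise the $y_\alpha$. At every stage, keep one polynomial for each partial point that occurs.

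Suppose that $n$ root variables have been substituted. There are at most $(q+1)^rq^n$ polynomials. By Lemma 1, each has at most $C^{2N}Y^{2N-n}$ terms. The next height has at most $r$ variables, so there will be at most $(q+1)^rq^{n+r}$ partial points. Direct substitution costs
$$O\big((q+1)^rq^{n+r}\,C^{2N}Y^{2N-n}\big)\le\Gamma^{O(1)}q^{d+r}.$$
The substitution of $z$ obeys the same bound. There are at most $2h+1$ stages, and $r=d/(h+1)\le\eta d$. □

### B. Complexity of the transform and of convolution

**Theorem 3.** For every prime $p$ and every $\varepsilon>0$ there are $s$ and $q_0$ with the following property. For every group $G$ of Section II-A with $q\ge q_0$:

1. There are at most $q^r|G|^\varepsilon$ Fourier coefficients. Each has at most $q^N|G|^\varepsilon$ rows, and $\dim_{\mathbb F_p}\Lambda\le|G|^\varepsilon$.
2. The transform and its inverse have linear circuits over $\mathbb F_p$ of size at most $|G|^{1+\varepsilon}$.
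3. $L(G)\le q^{r+N\omega}|G|^\varepsilon$. Moreover, $L(G')\le|G'|^{\omega/2+\varepsilon}$ for both $G'=G$ and $G'=G/Z(G)$.

*Proof:* Let $0<\eta<1$, and choose $s$ with $\log_2s\ge1/\eta$. Since $m<2+\log_sq$, for large $q$ we have
$$\Gamma\le(4s)^dq^{d/\log_2s}\le q^{2\eta d}.$$
Together with the bounds on $|G|$, this gives
$$\Gamma^{O(1)}\le|G|^{O(\eta)},\qquad q^d\le|G|^{1+O(\eta)},$$
uniformly in the root system. It suffices to prove the assertions with $O(\eta)$ in place of $\varepsilon$.

1) By Lemma 1, the number of coefficients is $|\pi|^m\le\Gamma^{O(1)}q^r$. Each has at most $(C^ds^N)^m\le\Gamma^{O(1)}q^N$ rows. The dimension of $\Lambda$ was bounded above.

2) The transform consists of $E$ followed by a Kronecker power. The inverse consists of a Kronecker power, the map $a\mapsto\Phi\cdot a$, and $\mathrm{ev}$, together with coordinate projections. By Lemma 4, the middle map is a sum of at most $4^d$ Kronecker products of $\sigma\times\sigma$ matrices. The bound follows from (4) and Lemma 5.

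3) Use Theorem 2. A product of $n\times n$ matrices over $\Lambda$ takes at most $c_\eta n^{\omega+\eta}$ operations in $\Lambda$. By 1), multiplication in $\mathcal B$ costs $q^{r+N\omega}|G|^{O(\eta)}$. This also bounds the cost of the transforms and gives the exponent $\omega/2$, because
$$d\le r+N\omega\le d\omega/2 .$$
To convolve on $G/Z(G)$, place both functions on coset representatives, convolve on $G$, and sum over each coset. The bound carries over since $|Z(G)|\le r+1$. □

For $p=2$, the transform and its inverse use only additions in the coefficient ring.

*Example 3.* As $q\to\infty$ through powers of a fixed prime, convolution on $SL_2(q)$ in the defining characteristic costs $q^{1+\omega+o(1)}$ operations. Direct summation costs about $q^6$. □

**Theorem 4 (Optimality).** For every $G$ as above, $L(G)\ge\frac12q^{N\omega}$. Consequently, for fixed $p$,
$$L(G)=|G|^{\omega/2+o(1)}$$
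when both $q$ and $r$ tend to infinity.

*Proof:* The Steinberg module of $G$ is absolutely simple of dimension $q^N$ [8]. Hence $M_{q^N}(\overline{\mathbb F}_p)$ is a quotient of the group algebra over $\overline{\mathbb F}_p$. Multiplication in this quotient has tensor rank at least $q^{N\omega}$, and the number of multiplications in a circuit is at least half the rank [16, Chs. 14–15]. Finally, $N/d=h/(2h+2)$ tends to $1/2$. □

### C. Sylow subgroups

The method also applies to the $p$-groups $U$. These include the unitriangular groups and, in rank one, the group treated in [3].

**Theorem 5.** Fix $p$ and the root system. Then $L(U)\le|U|^{\omega/2+o(1)}$ as $q\to\infty$.

*Proof:* See Appendix C. □

## VII. Conclusions

In a fixed characteristic and over large fields, the groups of Lie type have a modular Fourier transform with almost linear forward and inverse complexity. It reduces convolution to matrix multiplication with the exponent known over $\mathbb C$.

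Each block of digits costs a factor exponential in $\dim\mathbf G$. For that reason our proof does not reach the exponent $\omega/2$ when $q$ is fixed and the rank grows. It also does not cover arbitrary finite groups.

## Appendix

### A. Proof of Lemma 1

1) Weight each vector $b$ by $\exp(-\operatorname{ht}b/(Yh))$. Use $H\le Nh$, and $1-e^{-x}\ge x/2$ on $[0,1]$. The number of vectors is then at most
$$e^N\prod_{\alpha\in J}\big(1-e^{-\operatorname{ht}\alpha/(Yh)}\big)^{-1}\le e^N(2Y)^{|J|}\prod_{\alpha>0}\frac h{\operatorname{ht}\alpha}.$$
The last product is at most $(h^h/h!)^r\le e^{2N}$.

2) We have $H^r\le h^{3r}\le64^N$. The bound on $\mathcal M(Y)$ follows from 1), since there are at most $(3YH)^r$ choices for $\mu$. Similarly, $|\pi|\le(D+1)^r$.

A weight $\mu$ of a module with dominant weights in $\pi$ is $W$-conjugate to an element of $\pi$. Therefore
$$|\langle\mu,\alpha^\vee\rangle|\le D\ \text{ for every root }\alpha,\qquad\Big|\sum_{\alpha>0}\langle\mu,\alpha^\vee\rangle\Big|\le D .$$
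It follows that the difference of two such weights has height at most $D$. A Weyl module is thus spanned by the Poincaré–Birkhoff–Witt monomials of height at most $D$, applied to its highest vector. Part 1) now bounds $n_\lambda$.

3) In the action of $\mathbf U$, the coefficient of $x^b$ raises weights by $\sum b_\alpha\alpha$. It therefore vanishes if $\operatorname{ht}b>D$. The same argument applies to $y^a$, and the torus contributes $z^\mu$ for a weight $\mu$. □

### B. Proof of Lemma 2

Let $\mathcal A=\mathbb Z[v,v^{-1}]$. Let $V_\lambda$ be the integral quantum Weyl module, which is free of rank $n_\lambda$ with highest vector $\eta_\lambda$. Let $S_{\mathcal A}$ be the image of Lusztig's modified integral quantum group in $\prod_{\lambda\in\pi}\operatorname{End}V_\lambda$. We use the following known facts.

- **(Q1)** $S_{\mathcal A}$ is free of rank $\sigma$. Its specialization at $v=1$ over $\mathbb F_p$ is $S$ ([10, Ch. 29], [11]).
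- **(Q2)** $S_{\mathcal A}$ is spanned by elements $u^-1_\mu u^+$. Here $1_\mu$ is a weight projector, and $u^\pm$ are monomials in the divided powers of the raising and lowering generators. The module $V_\lambda$ is spanned by the vectors $u^-\eta_\lambda$ [10, §19.3, §23.2].
- **(Q3)** $V_\lambda$ has an $\mathcal A$-valued contravariant form, for which distinct weight spaces are orthogonal. In the canonical basis, its Gram matrix differs from the identity by entries in $v^{-1}\mathbb Z[v^{-1}]$ [10, §19.3].

Map $\mathcal A$ to $O$ by $v\mapsto1+t$, and let $K=\mathbb F_p((t))$. Put $\widetilde S=S_{\mathcal A}\otimes O$, and let $\Theta$ be its action on the modules $V_\lambda\otimes O$. By (Q1), $\widetilde S/t\widetilde S\cong S$.

*The map $\Theta$ is bijective over $K$.* By (Q3), each Gram determinant lies in $1+v^{-1}\mathbb Z[v^{-1}]$, so it is nonzero in $K$.

Extend scalars to an algebraic closure of $K$. A proper submodule of $V_\lambda$ is a sum of its weight spaces and does not contain $\eta_\lambda$, so it is orthogonal to $\eta_\lambda$. By contravariance it is orthogonal to all of $V_\lambda$, and hence it is zero. The $V_\lambda$ are thus absolutely simple over $K$, and their highest weights distinguish them. The density theorem makes $\Theta\otimes K$ surjective. Both sides have dimension $\sigma$, so it is bijective.

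*The bound on $\kappa$.* Let $\kappa$ be the $t$-adic valuation of $\det\Theta$. Then $\Theta'=t^\kappa\Theta^{-1}$ has entries in $O$.

By Nakayama's lemma, we can choose $O$-bases of $\widetilde S$ and of the $V_\lambda\otimes O$ among the monomials in (Q2). Form the $\sigma\times\sigma$ matrix $P$ with entries $(b\xi,\xi')$. Here $b$ runs over the basis of $\widetilde S$, and $\xi,\xi'$ run over pairs of basis vectors of the same $V_\lambda$. This matrix is the matrix of $\Theta$ multiplied by a block diagonal matrix of Gram matrices. Hence $\det P\ne0$, and its valuation is at least $\kappa$.

Each monomial $u^\pm$ that occurs has total degree at most $D$, by Appendix A. Clear the quantum factorials in an entry of $P$, and evaluate it using contravariance and the commutation relations. The result is a sum of products of $O(D)$ factors. Each factor is a power of $v$ or a quantum integer, with exponents of absolute value $O(D)$. Dividing again by the quantum factorials does not widen the range of exponents.

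Thus $\det P$ is a nonzero Laurent polynomial in $v$ over $\mathbb F_p$, with exponents of absolute value $O(\sigma D^2)$. Its order of vanishing at $v=1$ is $O(\sigma D^2)$. □

### C. Proof of Theorem 5

Here implied constants may depend on $p$ and the root system. Let $\mathcal C_U\subset\mathbb F_p[\mathbf U]$ be spanned by the monomials $x^b$ with $\operatorname{ht}b\le D$. It has dimension $O(s)^N$. It is a subcoalgebra, because the coproduct respects height, and it contains the restriction of $\mathcal C$ to $\mathbf U$.

Put $S_U=\mathcal C_U^*$ and define $E$ as before. Restricting $\Phi$ gives the inversion formula $f(g)=\Phi(E(f)E_{g^{-1}})$ on $U$. Case 1 of Lemma 5, applied in $N$ variables, shows that $E$ and this inverse cost $\Gamma^{O(1)}q^{N+o(1)}$ for fixed $s$. It remains to multiply in $S_U^{\otimes m}$.

*Deformation.* Let $\mathbf f$ be Lusztig's divided power form of the positive part of the quantum group, with generators $\theta_i$, extended to $O$ by $v\mapsto1+t$. Its homogeneous components are free of finite rank, and $\mathbf f/t\mathbf f$ is the graded dual of $\mathbb F_p[\mathbf U]$ [10], [15]. Hence $\mathbf f/\mathbf f_{>D}$ reduces to $S_U$. As a module, we identify it with $\mathbf f_{\le D}$.

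*Embedding in a quantum torus.* Fix a reduced word $(i_1,\dots,i_N)$ for the longest element of $W$. Feigin's homomorphism [19] is
$$\theta_i\longmapsto\sum_{j:\,i_j=i}X_j .$$
It maps $\mathbf f_K$ to a polynomial ring whose variables commute up to integer powers of $v$, and it preserves degree. We check that it is injective over our field $K$.

By adjointness of product and coproduct, the coefficient of $X^a$ in the image of $u$ is a nonzero multiple of Lusztig's pairing
$$\big(u,\ \theta_{i_1}^{(a_1)}\cdots\theta_{i_N}^{(a_N)}\big).$$
This pairing is nondegenerate over $K$, since its Gram determinants in the canonical basis lie in $1+v^{-1}\mathbb Z[[v^{-1}]]$ [10, §14.2]. The displayed monomials span $\mathbf f/t\mathbf f$, since the product map $\mathbb A^N\to\mathbf U$ of the corresponding root subgroups is dominant. By Nakayama's lemma they span $\mathbf f$. Injectivity follows.

*Reduction to matrices.* Put the alternating integer matrix of commutation exponents in normal form. This gives monomial generators
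$$P_1,Q_1,\dots,P_k,Q_k,\ Z_1,\dots,Z_{N-2k}$$
of the Laurent polynomial ring. They satisfy $P_iQ_i=v^{e_i}Q_iP_i$ with $e_i\ne0$, and all other pairs commute. In these generators, the elements of $\mathbf f_{\le D}$ have exponents of absolute value at most some $D'=O(s)$.

Let this ring act on $K[Q_1^{\pm1},\dots,Q_k^{\pm1}]$. The $Q_i$ act by multiplication, $P_i$ sends $Q^b$ to $v^{e_ib_i}Q^b$, and each $Z_j$ takes one of $4D'+1$ nonzero scalar values. Since $v$ is not a root of unity, interpolation on a grid shows that an element with exponents at most $2D'$ is determined by these actions on the $Q^b$ with all $|b_i|\le2D'$.

Truncate the operators to the window $|b_i|\le4D'$. For two elements of $\mathbf f_{\le D}$, the product of the truncations is correct on the smaller window. Their product is therefore a linear function of $O(s)^{N-2k}$ matrix products of size $O(s)^k$. Clearing denominators gives $O$-linear maps $\Theta,\Theta'$ with
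$$\Theta'(\Theta a\cdot\Theta b)=t^\kappa ab\qquad\text{in }\mathbf f/\mathbf f_{>D},$$
where $\kappa$ does not depend on $q$.

*Kronecker power.* Take the $m$-th Kronecker power of this identity, work modulo $t^{\kappa m+1}$, and read off the coefficient of $t^{\kappa m}$. For fixed $s$, this multiplies in $S_U^{\otimes m}$ at cost
$$\Gamma^{O(1)}q^{N-2k+k\omega+o(1)}\le\Gamma^{O(1)}q^{N\omega/2+o(1)}.$$
Choosing $s$ large, as in Theorem 3, completes the proof. □
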